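# LOCALLY LIPSCHITZ TAME MAPPINGS ARE SEMISMOOTH: A PROOF FROM THE AXIOMS

Claude

*Autonomous unpublished manuscript*

**Abstract** Bolte, Daniilidis and Lewis proved that every locally Lipschitz tame mapping is semismooth. Their proof, like the shorter one of Davis and Drusvyatskiy, selects a definable curve and differentiates along it. We give a short proof that uses only compactness and the definition of an o-minimal structure. It needs no curve selection, definable choice, monotonicity theorem or stratification. For locally Lipschitz globally subanalytic mappings, Puiseux expansions then give the known γ-order estimate and the known local rate of the Newton method at a regular zero.

**Key words** Semismoothness, o-minimal structure, tame mapping, record point, nonsmooth Newton method.

## 1 Introduction

Semismoothness is the standard substitute for continuous differentiability in the local analysis of the Newton method. The notion is due to Mifflin [10], and Qi and Sun [11] adapted it to systems of equations. An account of the resulting theory is given in [7].

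Let $U\subset\mathbf R^n$ be open and let $F:U\to\mathbf R^m$ be locally Lipschitz. Suppose that the directional derivatives

$$F'(x;d)=\lim_{t\downarrow0}\frac{F(x+td)-F(x)}{t}\tag{1.1}$$

exist at $x\in U$. Then $F$ is *semismooth* at $x$ if

$$F'(x+d;d)-F'(x;d)=o(\|d\|)\tag{1.2}$$

as $d\to0$ through vectors for which $F$ is differentiable at $x+d$. We shall obtain (1.2) with no restriction on $d$.

Bolte, Daniilidis and Lewis [1, Theorem 3.6] showed that a locally Lipschitz mapping is semismooth as soon as it is *tame*. This covers semialgebraic mappings and, more generally, mappings definable in any o-minimal structure. Their proof follows a curve along which (1.2) fails. It relies on the $C^1$ curve selection lemma, the $C^1$ monotonicity theorem, a converse of l'Hôpital's rule and a chain rule.

The simplest earlier proof known to us is that of Davis and Drusvyatskiy [4, Theorem 3.2 and Corollary 3.3]. It is written for semialgebraic mappings and applies equally to definable ones. They obtain the curve by definable choice and parametrize it by the distance to $x$, which shortens the computation considerably. They still use a chain rule, the $C^1$ smoothness of definable curves, and the convergence of their velocities to the derivative at the endpoint. To treat Clarke Jacobians they also use the stratified projection formula of [2]. For a counterpart of the theorem concerning closed subanalytic sets and graphs, see [9] and [8, Proposition 2.10].

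This note proves the full theorem of [1] without any of these tools. Two observations make that possible.

First, a failure of (1.2) is already visible on a secant, so it is detected by the positivity of a *continuous* function. Second, continuous functions can be made nondecreasing in $\|y\|$ by keeping only their *record points*, those where the value is at least as large as at every point of smaller norm. Record points exist because continuous functions attain their maxima on compact sets, and o-minimality ensures that their norms fill an interval (Lemma 3.1). Comparing two record points by the triangle inequality then proves the theorem (Theorem 3.2). No curve is chosen, and no auxiliary function is differentiated.

We borrow from [1] the idea of fixing a limiting direction and using the Lipschitz constant to absorb deviations from it. Record points adapt the classical "peak" argument for extracting a monotone subsequence; see, for example, [5].

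For completeness, we also derive the two consequences obtained in [1] for locally Lipschitz globally subanalytic mappings: an error $O(\|d\|^{1+\gamma})$ in (1.2), and the local rate of the Newton method at a regular zero. Only these consequences use Puiseux expansions.

## 2 Preliminaries

**Notation** Semismoothness does not depend on the norms chosen. We use the maximum norm $\|y\|=\max_j|y_j|$ in every dimension, and write $B_r=\{y:\|y\|\le r\}$.

**Definition 2.1.** An *o-minimal structure* on the real field consists of a Boolean algebra of subsets of $\mathbf R^n$ for each $n$. Its members are called *definable*, and the following conditions are required:

(i) if $A$ is definable, so are $A\times\mathbf R$ and $\mathbf R\times A$;

(ii) the projection to $\mathbf R^n$ of a definable subset of $\mathbf R^{n+1}$ is definable;

(iii) zero sets of real polynomials are definable;

(iv) the definable subsets of $\mathbf R$ are the finite unions of points and intervals.

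A mapping is *definable* if its graph is. It is *tame* if, for every $R>0$, the part of its graph lying in $B_R$ is definable in some o-minimal structure.

Logical connectives correspond to Boolean operations, and existential quantifiers to projections. Hence a set described by a first-order formula involving polynomials and definable mappings is definable [3, Theorem 1.13]. All the definability assertions below are of this kind.

We use axiom (iv) only in the following form.

> **(O)** A definable subset of $\mathbf R$ that contains arbitrarily small positive numbers contains all sufficiently small positive numbers.

**Remark 2.2 (localization).** A continuous tame mapping has a definable restriction to every closed ball contained in its domain. Indeed, the graph of this restriction is bounded, so it is cut out by linear inequalities from the part of the full graph lying in some $B_R$.

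**Remark 2.3 (directional derivatives).** If $F$ is locally Lipschitz and tame, the limit (1.1) always exists. Each coordinate $q(t)$ of the quotient is bounded and definable for small $t>0$. If $\liminf_{t\downarrow0}q(t)<c<\limsup_{t\downarrow0}q(t)$, then (O) applies to both of the disjoint sets $\{q<c\}$ and $\{q>c\}$, which is absurd.

It is immediate from (1.1) that $F'(x;\cdot)$ is positively homogeneous, and that it is $L$-Lipschitz whenever $F$ is $L$-Lipschitz near $x$.

## 3 Record points and semismoothness results

### 3.1 Record points of continuous functions

Fix an o-minimal structure and a radius $r>0$.

**Lemma 3.1 (record points).** *Let $g_1,\dots,g_p:B_r\to\mathbf R$ be continuous definable functions vanishing at $0$. Suppose that*

$$A=\{y\in B_r: g_1(y)>0,\dots,g_p(y)>0\}$$

*has points arbitrarily near $0$. Then there is a set $C\subset A$ that contains a point of every sufficiently small positive norm and satisfies*

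$$y,z\in C,\quad\|y\|<\|z\|\quad\Longrightarrow\quad g_i(y)\le g_i(z)\quad(i=1,\dots,p).\tag{3.1}$$

**Proof.** Put $g_0=\min(g_1,\dots,g_p)$ and $C_0=B_r$. For $i=0,\dots,p$, let $C_{i+1}$ be the set of record points of $g_i$ in $C_i$:

$$C_{i+1}=\{z\in C_i:\ g_i(y)\le g_i(z)\text{ for all }y\in C_i\text{ with }\|y\|<\|z\|\}.$$

These sets are definable. They are compact, because each $y$ imposes on $z$ the closed condition "$\|z\|\le\|y\|$ or $g_i(z)\ge g_i(y)$". Also $C_1\setminus\{0\}\subset A$, since a nonzero $z\in C_1$ satisfies $g_0(z)\ge g_0(y)>0$ for some $y\in A$ of smaller norm.

Every $C_i$ contains points of $A$ arbitrarily near $0$. For $C_0$ this is the hypothesis. Assume it for $C_i$, take any $t>0$, and let $z$ maximize $g_i$ on $C_i\cap B_t$. Then $z\in C_{i+1}\cap B_t$. Moreover $g_i(z)>0$, so $z\ne0$, and therefore $z\in C_1\setminus\{0\}\subset A$.

The set $C=C_{p+1}\setminus\{0\}$ lies in $A$ and satisfies (3.1) by construction. Applying (O) to $\{\|z\|:z\in C\}$ completes the proof. $\square$

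### 3.2 Semismoothness of tame mappings

**Theorem 3.2** (Bolte–Daniilidis–Lewis). *Let $U\subset\mathbf R^n$ be open and let $F:U\to\mathbf R^m$ be locally Lipschitz and tame (for instance, definable). Then $F$ is directionally differentiable, and for every $x\in U$,*

$$F'(x+d;d)-F'(x;d)=o(\|d\|)\qquad\text{as }d\to0.$$

*In particular, $F$ is semismooth.*

**Proof.** Directional derivatives exist by Remark 2.3. By Remark 2.2 and a translation, we may assume that $x=0$, $F(0)=0$, and that $F$ is definable and $L$-Lipschitz on some ball $B_{2r}$.

Suppose the estimate fails. Then there are $\epsilon>0$ and points $d_k=t_ku_k$, with $t_k\downarrow0$ and unit vectors $u_k\to u$, such that $\|F'(d_k;u_k)-F'(0;u_k)\|\ge2\epsilon$. Put $w=F'(0;u)$. As directional derivatives are $L$-Lipschitz in the direction,

$$\|F'(d_k;u)-w\|>\epsilon\qquad\text{for large }k.\tag{3.2}$$

For $y\in B_r$ define

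$$g(y)=\max_{0\le s\le\|y\|}\big(\|F(y+su)-F(y)-sw\|-\epsilon s\big),$$

$$E(y)=(y,F(y))-\|y\|\,(u,w)\in\mathbf R^{n+m}.$$

Both are definable, vanish at $0$, and are continuous (for $g$, write $s=\lambda\|y\|$ with $\lambda\in[0,1]$). By (3.2), $g(d_k)>0$ for large $k$. Since $\|F(t_ku_k)-F(t_ku)\|\le Lt_k\|u_k-u\|$, we also have $E(d_k)/t_k\to0$. Hence, with $\delta=\epsilon/(L+1)$, the functions

$$g(y)\qquad\text{and}\qquad\delta\|y\|\pm E_j(y)\quad(j=1,\dots,n+m)$$

are all positive at $d_k$ for large $k$. Apply Lemma 3.1 to them, and choose $\rho>0$ such that $C$ contains a point of every norm in $(0,2\rho]$.

Take $y\in C$ with $\|y\|=\rho$. Since $g(y)>0$, there is $s\in(0,\rho]$ with

$$\|F(y+su)-F(y)-sw\|>\epsilon s.\tag{3.3}$$

Now take $z\in C$ with $\|z\|=\rho+s$. Applied to the functions $\delta\|\cdot\|\pm E_j$, property (3.1) gives $\|E(z)-E(y)\|\le\delta s$, that is,

$$\|z-y-su\|\le\delta s\qquad\text{and}\qquad\|F(z)-F(y)-sw\|\le\delta s.$$

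Therefore

$$\|F(y+su)-F(y)-sw\|\le L\|y+su-z\|+\|F(z)-F(y)-sw\|\le(L+1)\delta s=\epsilon s,$$

which contradicts (3.3). $\square$

**Remark 3.3.** Axiom (iv) has been used in just two places: in Remark 2.3, and in the last sentence of the proof of Lemma 3.1. The statement of that lemma could also be deduced from curve selection and the monotonicity theorem. Compactness suffices here because all the functions involved are continuous, which is the reason for replacing the possibly discontinuous quantity in (3.2) by $g$.

The proof of the main theorem is now complete. The rest of the note recovers its quantitative consequences along the lines of [1].

Globally subanalytic sets form an o-minimal structure containing the semialgebraic sets. We need the following consequence of the Puiseux expansion in this structure [6]: *a globally subanalytic function $\omega:(0,a)\to\mathbf R$ either vanishes near $0$, or satisfies $\omega(t)\sim bt^\gamma$ as $t\downarrow0$ for some $b\ne0$ and some rational $\gamma$.*

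**Corollary 3.4** (γ-order semismoothness [1, Remark 3.7]). *Let $F$ be Lipschitz and globally subanalytic on a neighborhood of $x$. Then there are $c,\rho>0$ and a rational $\gamma>0$, depending on $F$ and $x$, such that*

$$\|F'(x+d;d)-F'(x;d)\|\le c\|d\|^{1+\gamma}\qquad\text{whenever }\|d\|<\rho.\tag{3.4}$$

**Proof.** For small $t>0$, the function

$$\omega(t)=t^{-1}\sup_{\|d\|=t}\|F'(x+d;d)-F'(x;d)\|$$

is finite and globally subanalytic. By Theorem 3.2 it tends to $0$. So it either vanishes near $0$ or is asymptotic to $bt^\gamma$ with rational $\gamma>0$. Either case gives (3.4). $\square$

## 4 An illustration: the local rate of the Newton method

For a locally Lipschitz mapping $F$, the *Clarke Jacobian* $\partial^\circ F(y)$ is the convex hull of all limits of Jacobian matrices $F'(y_j)$, where $y_j\to y$ through points of differentiability. It is nonempty and compact, and it depends upper semicontinuously on $y$ [7, Proposition 7.1.4]. When $m=n$, a point $y$ is *regular* if every matrix in $\partial^\circ F(y)$ is invertible. The nonsmooth Newton iteration is

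$$x^{k+1}=x^k-\Delta_k^{-1}F(x^k),\qquad\Delta_k\in\partial^\circ F(x^k).\tag{4.1}$$

**Theorem 4.1** ([1, Theorem 4.3]). *Let $F:\mathbf R^n\to\mathbf R^n$ be Lipschitz and globally subanalytic on a neighborhood of a regular zero $x^*$. There is a rational $\gamma>0$ such that, for every $x^0$ sufficiently near $x^*$ and any choice of the $\Delta_k$, the iteration (4.1) is well defined and*

$$\|x^k-x^*\|=O\big(\exp[-(1+\gamma)^k]\big).$$

We first transfer (3.4) to Clarke Jacobians.

**Lemma 4.2.** *Let $F$ be Lipschitz and directionally differentiable on the open ball of radius $\rho$ about $x$, and suppose (3.4) holds. Then*

$$\|F(x+d)-F(x)-\Delta d\|\le2c\|d\|^{1+\gamma}\qquad\text{for }\|d\|<\rho\text{ and }\Delta\in\partial^\circ F(x+d).$$

**Proof.** If $F$ is differentiable at $x+d$ with Jacobian $\Delta$, then (3.4) reads

$$\|\Delta d-F'(x;d)\|\le c\|d\|^{1+\gamma}.$$

Since $F'(x;\cdot)$ is continuous, this inequality passes to limits of pairs $(d,\Delta)$, and then to convex combinations in $\Delta$. It therefore holds for every $\Delta\in\partial^\circ F(x+d)$.

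Next, the Lipschitz mapping $t\mapsto F(x+td)-tF'(x;d)$ has right derivative $F'(x+td;d)-F'(x;d)$ on $(0,1)$. By (3.4), this derivative has norm at most $c\|d\|^{1+\gamma}$. Integration gives

$$\|F(x+d)-F(x)-F'(x;d)\|\le c\|d\|^{1+\gamma},$$

and the triangle inequality finishes the proof. $\square$

**Proof of Theorem 4.1.** We follow the standard argument of [11]. Take $c,\rho,\gamma$ from Corollary 3.4 at $x^*$. By compactness and upper semicontinuity, we may shrink $\rho$ so that Lemma 4.2 applies and all matrices in $\partial^\circ F(y)$, for $\|y-x^*\|<\rho$, have inverses of operator norm at most some $M$. Put $K=2cM$. If $\|x^k-x^*\|<\rho$, then

$$\|x^{k+1}-x^*\|\le M\|F(x^k)-F(x^*)-\Delta_k(x^k-x^*)\|\le K\|x^k-x^*\|^{1+\gamma}.$$

Thus $a_k=K^{1/\gamma}\|x^k-x^*\|$ satisfies $a_{k+1}\le a_k^{1+\gamma}$. If $\|x^0-x^*\|<\rho$ and $a_0\le e^{-1}$, induction shows that all iterates remain within distance $\rho$ of $x^*$ and that $a_k\le\exp[-(1+\gamma)^k]$. $\square$
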